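\documentclass[review]{elsarticle}

\usepackage{hyperref}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithmic}
\usepackage{algorithm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ht}{\mathcal{H}_{2,\tau}}
\DeclareMathOperator{\tr}{trace}

\journal{ArXiv.org}

\begin{document}

\begin{frontmatter}

\title{Two-sided Gramian Bounds for the Optimal Time-limited $\mathcal{H}_2$ Error of Linear Systems with Quadratic Outputs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Time-limited $\mathcal{H}_2$-optimal model order reduction is a nonconvex problem, and its optimality conditions do not reveal how small the error can be at a given order. This paper determines the globally optimal error, up to absolute constants in the error and in the order, for linear systems with quadratic outputs. Linear outputs are a special case. Neither the original nor the reduced model is required to be stable.

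The horizon is cut at a variable time, and an arcsine-weighted Gramian is formed on each side of the cut. The neglected singular values of these pairs define a number $\delta_n$, and $\delta_0$ equals the time-limited $\mathcal{H}_2$ norm. We prove that no model of order $n$ has error below $\delta_n$, and that the optimal error at order $9n$ is at most $c_0\delta_n$. At order $\Lambda n$ it is at most $2\delta_n$. The constants $c_0$ and $\Lambda$ do not depend on the horizon, the spectrum, or the numbers of states, inputs and outputs. Up to a factor $\sqrt2$, the lower bound also holds for time-varying models whose error is averaged over sliding windows, so time variation gains only constant factors in that criterion. Examples show that some increase in order is necessary and that the usual time-limited Hankel singular values admit no such theorem. The upper bounds are existence results, and their constants are not optimized.
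\end{abstract}

\end{frontmatter}

\section{Introduction}
Energies, variances and quadratic costs of a linear model are quadratic functions of its state. Observing them leads to a linear quadratic output (LQO) system
\begin{align}
H:=\begin{cases}\dot x(t)=Ax(t)+Bu(t),\quad x(0)=0,\\
y(t)=Cx(t)+\big[x(t)^TM_1x(t),\ \cdots,\ x(t)^TM_px(t)\big]^T,\end{cases}\label{eq:sys}
\end{align}
with $A\in\R^{N\times N}$, $B\in\R^{N\times m}$, $C\in\R^{p\times N}$ and, without loss of generality, $M_i=M_i^T$. Model order reduction (MOR) replaces $H$ by a reduced-order model (ROM) $\hat H$ of the same form, with real matrices $(\hat A,\hat B,\hat C,\hat M_1,\dots,\hat M_p)$ and $n\ll N$ states.

The input-output map of (\ref{eq:sys}) is described by the kernels $h_1(t)=Ce^{At}B$ and $h_{2,i}(t_1,t_2)=B^Te^{A^Tt_1}M_ie^{At_2}B$. For problems posed on an interval $[0,\tau]$, Zulfiqar, Xiao, Song, Uddin and Sreeram \cite{source} introduced the time-limited $\mathcal H_2$ norm
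\begin{align}
\|H\|_{\Ht}^2=\int_0^\tau\|h_1(t)\|_F^2\,dt+\sum_{i=1}^p\int_0^\tau\!\!\int_0^\tau\|h_{2,i}(t_1,t_2)\|_F^2\,dt_1dt_2.\label{eq:norm}
\end{align}
By the Cauchy--Schwarz inequality, the output error at every $t\le\tau$ is at most $\|H-\hat H\|_{\Ht}(\|u\|_{L^2}^2+\|u\|_{L^2}^4)^{1/2}$. The subject of this paper is the global optimum
\begin{align}
e_n=\inf\big\{\|H-\hat H\|_{\Ht}:\ \hat H\text{ is a real LQO system of order at most }n\big\}.\nonumber
\end{align}
The horizon is finite, and we impose no stability condition on $A$ or $\hat A$.

Two families of methods address this problem. Time-limited balanced truncation (TLBT) \cite{gawronski,song} discards the states with small time-limited Hankel singular values. Optimization-based methods \cite{goyal,sinani,source,sakamoto} work with the gradient of the error. In particular, the iteration in \cite{source} is designed to meet three of four first-order conditions and is described there as near-optimal. Neither family tells us whether its result is close to $e_n$, or how many states a prescribed accuracy requires. For the Hankel norm on an infinite horizon, both questions are answered by the theorem of Adamjan, Arov and Krein (AAK) \cite{aak,glover}.

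This paper gives a counterpart of that theorem for the norm (\ref{eq:norm}), up to absolute constants. First, it decomposes $\|H\|_{\Ht}^2$ exactly into squared singular values of weighted Gramians, whose tail is denoted by $\delta_n^2$. Second, it proves that
\begin{align}
\delta_n\le e_n,\qquad e_{9n}\le c_0\,\delta_n,\qquad e_{\Lambda n}\le2\,\delta_n,\label{eq:main}
\end{align}
where $c_0$ and $\Lambda$ are independent of $H$, $N$, $m$, $p$, $\tau$ and $n$. The two upper bounds are the main result. Third, it extends the lower bound to time-varying ROMs whose error is averaged over sliding windows. Fourth, it shows that the upper bounds fail if the order is not increased or if the ROM must be stable.

The number $\delta_n$ is obtained from Gramians, without optimization. The upper bounds assert the existence of good ROMs. We do not claim an efficient algorithm for finding them, and the constants produced by the proof are large.

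\section{Literature Review}
This section recalls the two lines of work that are closest to (\ref{eq:main}).

\subsection{Time-limited Gramians and Error Bounds}
Extending the Gramians of \cite{benner}, the paper \cite{song} defines
\begin{align}
P_\tau&=\int_0^\tau e^{At}BB^Te^{A^Tt}dt,\qquad Q_\tau=\int_0^\tau e^{A^Tt}De^{At}dt,\nonumber\\
D&=C^TC+\sum_{i=1}^pM_iP_\tau M_i.\label{eq:D}
\end{align}
The time-limited Hankel singular values are $\sqrt{\lambda_j(P_\tau Q_\tau)}$. It is shown in \cite{source} that $\|H\|_{\Ht}^2=\tr(B^TQ_\tau B)$, and the optimality conditions of \cite{reiter} are carried over there to a finite horizon.

For linear outputs, Redmann and K\"urschner \cite{redkur} give an $\mathcal H_2$-type error bound for TLBT that involves the computed ROM. Redmann \cite{redmann} bounds the $L^2$-induced error by the neglected singular values, times a system-dependent exponential factor. These results estimate the error of one method from above and do not compare it with the optimum.

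\subsection{Singular Values and $\mathcal H_2$ Approximation}
For scalar systems on an infinite horizon, Baratchart and Seyfert \cite{seyfert} identify the optimal $\mathcal H_2$ error with an approximation number of a Hankel operator defined on $H^\infty$. That number is not given by a matrix eigenvalue problem. Computable lower bounds are derived in \cite{bcq,bbc}. The theorems of Peller, Semmes and Pekarskii relate Besov spaces to Schatten classes of weighted Hankel operators and to rates of rational approximation \cite{peller,pekarskii}. They describe algebraic rates of decay on the half-line. In contrast, (\ref{eq:main}) holds at every order, however fast the errors decay.

Time-weighted Gramians appear in \cite{schelfhout}. Weighting the rows and columns of a Hankel matrix so that its Frobenius norm imitates a least-squares norm is also a known idea in time series analysis \cite{gillard}. We are not aware of a published two-sided estimate of $e_n$ with absolute constants on a finite horizon, even for one input and one linear output.

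\section{Main Work}
This section defines $\delta_n$, establishes (\ref{eq:main}), and then treats time-varying ROMs. For a matrix or an operator $F$, we write $\sigma_j(F)$ for its singular values, and $\|F\|_{op}$, $\|F\|_F$, $\|F\|_*$ for its operator, Hilbert--Schmidt and trace norms. By the Eckart--Young theorem,
\begin{align}
\rho_n(F)=\Big(\sum_{j>n}\sigma_j(F)^2\Big)^{1/2}\nonumber
\end{align}
is the Hilbert--Schmidt distance from $F$ to the operators of rank at most $n$. For a matrix function, $\|g\|^2=\int\|g(t)\|_F^2dt$.

\subsection{Cut Gramians and the $\Ht$ Norm}
Let $w_a(s)=\big(\pi\sqrt{s(a-s)}\big)^{-1}$ be the arcsine probability density on $(0,a)$.

\begin{definition}
For $0<a<\tau$ and $D$ as in (\ref{eq:D}), the cut Gramians of $H$ are
\begin{align}
\mathcal P(a)&=\int_0^aw_a(s)\,e^{As}BB^Te^{A^Ts}ds,\nonumber\\
\mathcal Q(a)&=\int_0^{\tau-a}w_{\tau-a}(t)\,e^{A^Tt}De^{At}dt.\nonumber
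\end{align}
With the eigenvalues in decreasing order, set
\begin{align}
\delta_n^2=\int_0^\tau\sum_{j>n}\lambda_j\big(\mathcal P(a)\mathcal Q(a)\big)\,da.\label{eq:delta}
\end{align}
\end{definition}

For a matrix- or operator-valued function $g$ on $(0,\tau)$, let $\mathcal G_a[g]$ be the integral operator from $L^2(0,a)$ to $L^2(0,\tau-a)$ with kernel
\begin{align}
\sqrt{w_{\tau-a}(t)}\;g(s+t)\,\sqrt{w_a(s)}.\nonumber
\end{align}
To apply this to $H$, define
\begin{align}
\mathcal Cx=\Big(Cx,\ \big(t\mapsto B^Te^{A^Tt}M_ix\big)_{i=1}^p\Big)\in\R^p\oplus L^2(0,\tau;\R^m)^p,\qquad g_H(r)=\mathcal Ce^{Ar}B.\nonumber
\end{align}
The function $g_H$ lists the kernels of $H$, so $\|H-\hat H\|_{\Ht}=\|g_H-g_{\hat H}\|$. The operator $\mathcal G_a[g_H]$ factors through the state space, and $\mathcal C^*\mathcal C=D$. Hence its squared singular values are $\lambda_j(\mathcal P(a)\mathcal Q(a))$. The same is true with $D^{1/2}e^{Ar}B$ in place of $g_H$.

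\begin{proposition}
For every measurable $\varphi\ge0$,
\begin{align}
\int_0^\tau\!\!\int_0^a\!\!\int_0^{\tau-a}w_a(s)\,w_{\tau-a}(t)\,\varphi(s+t)\,dt\,ds\,da=\int_0^\tau\varphi(r)\,dr.\label{eq:id}
\end{align}
Consequently, $\int_0^\tau\|\mathcal G_a[g]\|_F^2\,da=\|g\|^2$ and $\delta_0=\|H\|_{\Ht}$.
\end{proposition}
\begin{proof}
Put
\begin{align}
r=s+t,\qquad s'=a-s,\qquad t'=\tau-a-t=\tau-r-s'.\label{eq:vars}
\end{align}
The change of variables $(a,s,t)\mapsto(r,s,s')$ preserves volume, and
\begin{align}
w_a(s)\,w_{\tau-a}(t)=\pi^{-2}(ss'tt')^{-1/2}=w_r(s)\,w_{\tau-r}(s').\nonumber
\end{align}
The last two factors integrate to one in $s$ and $s'$, respectively.
\end{proof}

\subsection{Lower Bound}
\begin{theorem}\label{th:lower}
Every LQO system $\hat H$ of order at most $n$ satisfies $\|H-\hat H\|_{\Ht}\ge\delta_n$.
\end{theorem}
\begin{proof}
Each $\mathcal G_a[g_{\hat H}]$ has rank at most $n$, so $\rho_n(\mathcal G_a[g_H])\le\|\mathcal G_a[g_H-g_{\hat H}]\|_F$. Square this inequality, integrate over $a$, and use (\ref{eq:id}).
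\end{proof}

\subsection{Upper Bound}
The number $\delta_n$ allows an unrelated, unstructured operator of rank $n$ at every cut. The next theorem says that a single time-invariant LQO system does nearly as well.

\begin{theorem}\label{th:upper}
There are absolute constants $c_1$, $c_0$ and $\Lambda\in\mathbb N$ with the following property. For every real LQO system, every $0<\tau<\infty$ and all integers $\ell\ge n\ge0$, the optimal errors over ROMs without a stability constraint satisfy
\begin{align}
e_{8\ell}\le c_1\Big(\frac{\ell+1}{\ell+1-n}\Big)^3\delta_n,\qquad e_{9n}\le c_0\,\delta_n,\qquad e_{\Lambda n}\le2\,\delta_n.\nonumber
\end{align}
\end{theorem}

The theorem rests on a statement about linear systems. A \emph{response of order $k$} is a function $\hat Ce^{\hat At}\hat B$ with real matrices and at most $k$ states. Let $d_k(g)$ be the distance in $L^2(0,\tau)$ from $g$ to the responses of order $k$, and let $\delta_n[g]^2=\int_0^\tau\rho_n(\mathcal G_a[g])^2da$.

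\begin{proposition}\label{pr:linear}
There are absolute constants $c$ and $\Lambda$ such that every matrix-valued response $g$ satisfies, for $\ell\ge n\ge0$,
\begin{align}
d_{8\ell}(g)&\le c\,\theta^3\,\delta_n[g],\qquad\theta=\frac{\ell+1}{\ell+1-n},\label{eq:lin1}\\
d_{\Lambda n}(g)&\le\tfrac75\,\delta_n[g].\label{eq:lin2}
\end{align}
\end{proposition}
\begin{proof}
The proof occupies Appendices A and B. The approximant in (\ref{eq:lin1}) has three parts. A response of order $2\ell$ matches $g$ on the middle third of the horizon. A stable response of order $3\ell$ corrects the first third, and an antistable response of order $3\ell$ corrects the last third.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:upper}]
Let $g(t)=D^{1/2}e^{At}B$, so that $\delta_n[g]=\delta_n$. We show that $e_k\le\sqrt2\,d_k(g)$.

Take a response $\hat g(t)=C_0e^{\hat At}\hat B$ of order $k$. We may assume that $(\hat A,\hat B)$ is controllable. Define $Ru=\int_0^\tau e^{At}Bu(t)dt$, and define $\hat R$ likewise. Then $RR^*=P_\tau$, and $\Pi=\hat R^*(\hat R\hat R^*)^{-1}\hat R$ is an orthogonal projector. Complete $(\hat A,\hat B)$ to an LQO system by
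\begin{align}
\hat V=R\hat R^*(\hat R\hat R^*)^{-1},\qquad\hat C=C\hat V,\qquad\hat M_i=\hat V^TM_i\hat V.\nonumber
\end{align}
These are the output matrices prescribed by two of the optimality conditions in \cite{source}. Since $\hat V\hat R=R\Pi$, with $T_i=R^*M_iR$ we have
\begin{align}
\|H-\hat H\|_{\Ht}^2=\|CR(I-\Pi)\|_F^2+\sum_i\|T_i-\Pi T_i\Pi\|_F^2.\nonumber
\end{align}
The decomposition $T_i-\Pi T_i\Pi=T_i(I-\Pi)+(I-\Pi)T_i\Pi$ is orthogonal. As $T_i$ is self-adjoint, the second term has no larger norm than the first. By (\ref{eq:D}) and $\hat R(I-\Pi)=0$,
\begin{align}
\|H-\hat H\|_{\Ht}^2\le2\|D^{1/2}R(I-\Pi)\|_F^2\le2\|D^{1/2}R-C_0\hat R\|_F^2=2\|g-\hat g\|^2.\nonumber
\end{align}
The first and third claims now follow from Proposition \ref{pr:linear}, because $\frac75\sqrt2<2$. For the second, take $\ell=n+\lfloor n/8\rfloor$, which gives $8\ell\le9n$ and $\theta\le9$.
\end{proof}

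\begin{corollary}\label{co:order}
For $\varepsilon>0$, let $n_*(\varepsilon)$ be the least $n$ with $e_n\le\varepsilon$, and let $n_\delta(\varepsilon)$ be the least $n$ with $\delta_n\le\varepsilon$. Then
\begin{align}
n_\delta(\varepsilon)\le n_*(\varepsilon)\le\min\big\{9\,n_\delta(\varepsilon/c_0),\ \Lambda\,n_\delta(\varepsilon/2)\big\}.\nonumber
\end{align}
\end{corollary}
\begin{proof}
Combine Theorems \ref{th:lower} and \ref{th:upper}.
\end{proof}

\begin{remark}
Both $d_k(g)$ and $\delta_n[g]$ are $1$-Lipschitz in $g$. By density, Proposition \ref{pr:linear} therefore holds for every real matrix function in $L^2(0,\tau)$. A general interval $[\tau_1,\tau_2]$ is covered by taking $\tau=\tau_2-\tau_1$ and replacing $B$ with $e^{A\tau_1}B$.
\end{remark}

\begin{remark}
Unstable ROMs must be admitted, even if $A$ is Hurwitz. Suppose that stable scalar responses of a fixed order $k$ converged to $e^t$ in $L^2(0,\tau)$. After normalization, a subsequence of their characteristic polynomials would converge to a polynomial $\chi\ne0$ without zeros in the open right half-plane. Passing to the limit in the differential equations gives $\chi(1)=0$, a contradiction. Thus $e^t$ has positive distance from the stable responses of order $k$. Yet stable responses $g_j$ of growing order do converge to $e^t$, and then $\delta_1[g_j]\to0$.
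\end{remark}

\subsection{Comparison with Time-varying ROMs}
One may try to improve on $e_n$ by letting the reduced matrices depend on time. Let $\hat A,\hat B,\hat C,\hat M_i$ be bounded measurable functions on $[0,3\tau]$, with $\hat M_i$ symmetric, and let $\Phi$ be the transition matrix. Put $\hat b(t;r)=\Phi(t,t-r)\hat B(t-r)$. At time $t\in[\tau,3\tau]$, the kernels of this ROM are
\begin{align}
\hat C(t)\,\hat b(t;r)\qquad\text{and}\qquad\hat b(t;r_1)^T\hat M_i(t)\,\hat b(t;r_2).\nonumber
\end{align}
Let $E(t)$ be the norm (\ref{eq:norm}) of their difference from the kernels of $H$. It is the error of an experiment that starts from rest at $t-\tau$ and is read at $t$. Define
\begin{align}
e_n^{\rm tv}=\inf\Big(\frac1{2\tau}\int_\tau^{3\tau}E(t)^2dt\Big)^{1/2},\nonumber
\end{align}
where the infimum runs over time-varying ROMs of order at most $n$. For constant matrices $E(t)=\|H-\hat H\|_{\Ht}$, so $e_n^{\rm tv}\le e_n$. Some averaging over $t$ is needed, since a time-varying ROM with $p$ states can reproduce any linear output exactly at one prescribed time.

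\begin{theorem}
For every real LQO system and every $n\ge0$,
\begin{align}
\delta_n\le\sqrt2\,e_n^{\rm tv},\qquad e_{9n}\le\sqrt2\,c_0\,e_n^{\rm tv},\qquad e_{\Lambda n}\le2\sqrt2\,e_n^{\rm tv}.\nonumber
\end{align}
\end{theorem}
\begin{proof}
List the kernels of the ROM, as was done for $g_H$, in a function $\hat g(t;r)=\hat{\mathcal C}(t)\hat b(t;r)$. For $t_0\in[\tau,2\tau]$,
\begin{align}
\hat g(t_0+t;s+t)=\big[\hat{\mathcal C}(t_0+t)\,\Phi(t_0+t,t_0)\big]\,\hat b(t_0;s)\nonumber
\end{align}
is a kernel of rank at most $n$ in $(t,s)$. Hence
\begin{align}
\rho_n(\mathcal G_a[g_H])^2\le\iint w_a(s)\,w_{\tau-a}(t)\,\|g_H(s+t)-\hat g(t_0+t;s+t)\|_F^2\,ds\,dt.\nonumber
\end{align}
Integrate over $t_0$ and $a$, and apply (\ref{eq:id}) with $\varphi(r)=\int_\tau^{3\tau}\|g_H(r)-\hat g(t;r)\|_F^2dt$. This gives $\tau\delta_n^2\le\int_\tau^{3\tau}E(t)^2dt$, which is the first claim. Theorem \ref{th:upper} gives the others.
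\end{proof}

\subsection{Algorithm}
Algorithm \ref{alg} evaluates the bounds. It can be applied to the result of any method, including TLBT and the iteration of \cite{source}. If $\hat H$ has order $n$ and $\delta_n>0$, its error exceeds the global optimum by at most the factor $\|H-\hat H\|_{\Ht}/\delta_n$. This certificate involves no unspecified constant.

\begin{algorithm}
\caption{Order estimate and global optimality certificate}\label{alg}
\textbf{Input:} $(A,B,C,M_1,\dots,M_p)$; horizon $\tau$; tolerance $\varepsilon$; optionally a ROM $\hat H$ of order $n$.

\textbf{Output:} A lower bound on the required order; a bound on the suboptimality of $\hat H$.
\begin{algorithmic}[1]
\STATE Compute $P_\tau$ and $D$ from (\ref{eq:D}).
\STATE Compute the eigenvalues of $\mathcal P(a)\mathcal Q(a)$ for $a\in(0,\tau)$.
\STATE Integrate them as in (\ref{eq:delta}) to obtain $\delta_0,\dots,\delta_N$.
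\STATE Return $n_\delta(\varepsilon)$ and $\|H-\hat H\|_{\Ht}/\delta_n$.
\end{algorithmic}
\end{algorithm}

\section{Computational Aspects}
The density $w_a$ is the Chebyshev weight, and the remaining integrands are entire. Gauss--Chebyshev quadrature with $K$ nodes $s_k$ therefore applies directly. It gives $\mathcal P(a)\approx ZZ^T$ with $Z=K^{-1/2}[e^{As_1}B,\dots,e^{As_K}B]$, and a similar factor for $\mathcal Q(a)$. As in square-root TLBT, the singular values are then read off from the product of the two factors.

If $A$ is diagonalizable, the cut Gramians also have closed forms, because $\int_0^aw_a(s)e^{zs}ds=e^{za/2}I_0(za/2)$, where $I_0$ is the modified Bessel function. The integral over $a$ is one-dimensional. Our theorems concern the exact integrals, so a numerical certificate must also account for quadrature error.

\section{Illustrative Examples}
In the following two examples, $e_n$ can be found exactly.

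\emph{Fast decoupled modes.} Let $A=-\lambda I_N$, $B=\sqrt{2\lambda}\,I_N$, $C=I_N$ and $M_i=0$. At each cut, all $N$ eigenvalues coincide, so
\begin{align}
\delta_n^2=(N-n)(1-e^{-2\lambda\tau}).\nonumber
\end{align}
Modal truncation attains this value. Thus $e_n=\delta_n$, and Theorem \ref{th:lower} is sharp. The usual time-limited Hankel singular values are at most $(2\lambda)^{-1/2}$. They all tend to zero as $\lambda\to\infty$, while $e_n^2\to N-n$. Their tail therefore cannot replace $\delta_n$ in Theorem \ref{th:upper}, even with constants that depend on $\tau$.

\emph{Energy of a bank of oscillators.} Let $N=2d+1$, $m=p=1$, $C=0$, $M_1=I$, and
\begin{align}
A=0\oplus\bigoplus_{k=1}^d\frac{2\pi k}{\tau}\begin{bmatrix}0&-1\\1&0\end{bmatrix},\qquad B=\tau^{-1/2}\big[1,\ \sqrt2,\ 0,\ \cdots,\ \sqrt2,\ 0\big]^T.\nonumber
\end{align}
The entries of $b(t)=e^{At}B$ are orthonormal on $(0,\tau)$. Hence $P_\tau=D=\mathcal Q(a)=I$, and $h_{2,1}$ is the kernel of an orthogonal projector of rank $N$. The quadratic kernel of a ROM has rank at most $n$, so $e_n^2\ge N-n$. Modal truncation gives equality.

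The matrix $\int_0^ab\,b^Tds$ has eigenvalues in $[0,1]$ and trace $Na/\tau$. Since $w_a\ge2/(\pi\tau)$,
\begin{align}
\delta_n^2\ge\frac2{\pi\tau}\int_0^\tau\Big(\frac{Na}{\tau}-n\Big)_+da=\frac{(N-n)^2}{\pi N}.\nonumber
\end{align}
For $n\le N/2$, the lower bound is thus within a factor $\sqrt{2\pi}$ of the optimum.

The situation is different at $n=N-1$. The smallest eigenvalue of $\mathcal P(a)$ is at most the average eigenvalue $1/\tau$. Let $v$ be the unit vector in the direction of $b((a+\tau)/2)$. Then $v^Tb(s)$ is a normalized Dirichlet kernel, and $|v^Tb(s)|^2\le\tau/(N(\tau-a)^2)$ on $(0,a)$. Therefore
\begin{align}
\delta_{N-1}^2\le\int_0^1\min\Big\{1,\frac1{Nx^2}\Big\}\,dx\le\frac2{\sqrt N},\qquad\text{whereas}\quad e_{N-1}=1.\nonumber
\end{align}
Hence $e_n\le c\,\delta_n$ fails for every absolute constant $c$. Some increase in order is necessary in Theorem \ref{th:upper}.

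\section{Conclusion}
When stability is not imposed, the globally optimal time-limited $\mathcal H_2$ error of an LQO system is determined by its cut Gramians, up to absolute constants in the error and the order. The same Gramians govern time-varying ROMs under the sliding-window criterion. They provide an \textit{a priori} estimate of the required order and a global certificate for any computed ROM. We leave open whether the order factor can be brought arbitrarily close to one, and whether the upper bounds can be attained at a cost comparable to that of TLBT.

\section*{Appendix A}
This appendix proves the half-line estimate (Lemma \ref{le:half}) that is used at the two ends of the horizon. In both appendices, $c$ denotes absolute constants that may change from line to line.

For $f\in L^2(\R_+;\R^{q\times m})$, let $\varepsilon_k(f)$ be its distance in $L^2(\R_+)$ from the stable responses of order $k$. Let $\mathcal W_f$ be the operator on $L^2(\R_+)$ with kernel $\pi^{-1/2}(st)^{-1/4}f(s+t)$. Then $\|\mathcal W_f\|_F=\|f\|$.

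Write $\check X(\xi)=\int e^{-i\xi t}X(t)dt$ and $d\nu=d\xi/(2\pi)$. A function of $\xi$ is called \emph{real} if replacing $\xi$ by $-\xi$ conjugates it. For real matrix functions on $\R_+$, set
\begin{align}
\|X\|_{(4)}^4&=\int\tr\big[(\check X\check X^*)^2\big]\,d\nu,\nonumber\\
L_f(Y,X)&=\iint Y(t)^Tf(s+t)X(s)\,ds\,dt=\int\check Y(\xi)^T\check f(-\xi)\check X(\xi)\,d\nu.\nonumber
\end{align}
The test functions $X$ and $Y$ range over the completion of $C_c^\infty(0,\infty)$ in $\|\cdot\|_{(4)}$. This is the space of real functions in the Hardy class $H^4$, and it is reflexive. H\"older's inequality for Schatten norms gives
\begin{align}
\|L_f(Y,X)\|_*\le\|f\|\,\|X\|_{(4)}\|Y\|_{(4)}.\label{eq:holder}
\end{align}
Allowing any finite number of columns in $X$ and $Y$, define
\begin{align}
\beta_n(f)=\sup\Big\{\sum_{j>n}\sigma_j\big(L_f(Y,X)\big):\ \|X\|_{(4)}\le1,\ \|Y\|_{(4)}\le1\Big\}.\nonumber
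\end{align}

We use the following classical facts.
\begin{enumerate}
\item[(F1)] \emph{Kronecker} \cite{peller}. If $f\in L^2(\R_+)$ and $L_f$ has finite rank $k$, then $f$ is a stable response of order $k$. Every bounded Hankel form of finite rank on $L^2(\R_+)$ arises in this way. A form is Hankel if delaying either argument has the same effect.
\item[(F2)] \emph{AAK--Glover} \cite{aak,glover}. Let $f$ be a stable response whose form $L_f$ on $L^2(\R_+)$ has $\sigma_{\ell+1}\le\gamma$. Then $L_f$ differs by a form of rank at most $\ell$ from $\int\check y^T\Omega\,\check x\,d\nu$, for some real $\Omega$ with $\|\Omega(\xi)\|_{op}\le\gamma$.
\item[(F3)] \emph{Spectral factorization} \cite{wiener}. Let $V\in L^2$ be real and Hermitian, with $V(\xi)\ge\eta(1+\xi^2)^{-1}I$ for some $\eta>0$. Then $V=v^*v$ for a real outer function $v$. The functions $v\check x$, $x\in C_c^\infty(0,\infty)$, are dense in $H^2$.
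\item[(F4)] \emph{Riesz projections} \cite[Ch.~5]{hytonen}. The projections onto positive and negative times are bounded in $\|\cdot\|_{(4)}$, with a constant independent of the size of the matrices.
\item[(F5)] \emph{Spectral functions} \cite{aslewis}. If $\psi$ is symmetric and $C^1$, then $S\mapsto\psi(\lambda(S))$ is differentiable on symmetric matrices. At a diagonal $S$, its derivative in the direction $E$ is $\sum_j(\partial_j\psi)E_{jj}$.
\end{enumerate}

The first lemma uses frequency-weighted Hankel norm approximation \cite{latham}. The weights come from maximizing a determinant-like function, in the spirit of Lewis's change of density \cite{drlewis}.

\begin{lemma}\label{le:weights}
If $f$ is a stable response and $n\le\ell$, then $\varepsilon_\ell(f)\le2\,\frac{\ell+1}{\ell+1-n}\,\beta_n(f)$.
\end{lemma}
\begin{proof}
Put $k=\ell+1$. Write $f=Ce^{At}B$ with $A$ Hurwitz of size $N>k$, adding dummy states if necessary. The maps $Rx=\int_0^\infty e^{As}Bx\,ds$ and $Oy=\int_0^\infty e^{A^Tt}C^Ty\,dt$ are continuous in $\|\cdot\|_{(4)}$, and $L_f(Y,X)=(OY)^T(RX)$.

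\emph{Choice of weights.} Fix $\eta>0$. For $X$ and $Y$ in the unit balls, set
\begin{align}
P&=\eta I+(RX)(RX)^T,\qquad Q=\eta I+(OY)(OY)^T,\qquad\sigma_j=\sqrt{\lambda_j(PQ)},\nonumber\\
\Psi&=\min_{\mu>0}\Big\{k\log\mu+\sum_{j=1}^N\log(1+\sigma_j/\mu)\Big\}.\nonumber
\end{align}
As a function of $\log\mu$, the expression in braces is coercive and has positive second derivative. Thus $\Psi$ is a smooth symmetric function of $(\sigma_j)$, and at the minimizing $\mu$,
\begin{align}
\sum_j\frac{\sigma_j}{\mu+\sigma_j}=k,\qquad\frac{\partial\Psi}{\partial\sigma_j}=\frac1{\mu+\sigma_j}.\label{eq:mu}
\end{align}
By weak compactness, $\Psi$ attains its maximum over $X$ and $Y$ with $N$ columns. More columns cannot give a larger value. Indeed, take $U$ with $N$ orthonormal columns whose span contains the row space of $RX$. Then $XU$ gives the same $P$ as $X$ and has no larger norm. The same holds for $Y$.

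Fix a maximizer, and set $V_1=\check X\check X^*$ and $V_2=\check Y\check Y^*$. Both have norm at most one in $L^2(d\nu)$. Write $\|x\|_V^2=\int\check x^*V\check x\,d\nu$. Choose state coordinates in which $P=Q=\operatorname{diag}(\sigma_j)$, and note that $P_0=(RX)(RX)^T\le P$.

Append a column $\sqrt\epsilon\,x$ to $X$, and multiply the result by
\begin{align}
\big(1+2\epsilon\|x\|_{V_1}^2+\epsilon^2\|x\|_{(4)}^4\big)^{-1/4}.\nonumber
\end{align}
The new test function lies in the unit ball. With $z=Rx$, it changes $P$ by $\epsilon(zz^T-\|x\|_{V_1}^2P_0)+O(\epsilon^2)$. By (F5), applied to $Q^{1/2}PQ^{1/2}$, the derivative of $\Psi$ with respect to $P$ in a direction $E$ is $\frac12\sum_jE_{jj}/(\mu+\sigma_j)$. Maximality and (\ref{eq:mu}) give the first of the inequalities
\begin{align}
\sum_j\frac{(Rx)_j^2}{\mu+\sigma_j}\le k\|x\|_{V_1}^2,\qquad\sum_j\frac{(Oy)_j^2}{\mu+\sigma_j}\le k\|y\|_{V_2}^2,\nonumber
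\end{align}
and the second follows in the same way.

Thus $L_f(y,x)=\sum_j(Oy)_j(Rx)_j$ is bounded in the weighted norms. After its first $\ell$ terms are removed, its norm is at most $\gamma=k(\mu+\sigma_k)$. Let $S=\sum_{j>n}\sigma_j$. Clearly $(k-n)\sigma_k\le S$, and (\ref{eq:mu}) gives $k\le n+S/\mu$. Hence
\begin{align}
\gamma\le2kS/(k-n).\label{eq:gamma}
\end{align}

\emph{Approximation.} Add $\eta'(1+\xi^2)^{-1}I$ to each $V_i$, which preserves these bounds, and factor $V_i=v_i^*v_i$ by (F3). In the variables $v_1\check x$ and $v_2\check y$, the form $L_f$ extends to a bounded Hankel form of finite rank on $L^2(\R_+)$, with $\sigma_{\ell+1}\le\gamma$. By (F1) and (F2), $L_f$ differs by a form of rank at most $\ell$ from
\begin{align}
\int\check y^T\,v_2^T\Omega\,v_1\,\check x\,d\nu,\qquad\|\Omega(\xi)\|_{op}\le\gamma.\nonumber
\end{align}
By H\"older's inequality and Plancherel's theorem, this last form equals $L_e$ for a real $e\in L^2(\R_+)$ with $\|e\|\le\gamma\|V_1\|_{L^2(d\nu)}^{1/2}\|V_2\|_{L^2(d\nu)}^{1/2}$. By (F1), $f-e$ is a stable response of order $\ell$. Letting $\eta'\to0$ yields $\varepsilon_\ell(f)\le\gamma$.

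Finally, let $\eta\to0$. In the original coordinates, $RX$ and $OY$ stay in bounded sets, and at $\eta=0$ the $\sigma_j$ are the singular values of $L_f(Y,X)$. By uniform continuity, $S\le\beta_n(f)+o(1)$. The claim follows from (\ref{eq:gamma}).
\end{proof}

The next lemma contains a matrix version of a Bernstein inequality of Pekarskii type. Its key step is Rumin's argument for orthonormal functions \cite{rumin}, which Frank \cite{frank} extended to the operator-valued setting.

\begin{lemma}\label{le:bern}
Let $\hat A$ be Hurwitz of size at most $k$, and let $\Pi$ be the orthogonal projector onto $\mathcal K=\{s\mapsto\hat Ce^{\hat As}v\}\subset L^2(\R_+)$. For $X\in C_c^\infty(0,\infty)$, the columnwise projection $X'=\Pi X$ satisfies
\begin{align}
\|X'\|_{(4)}\le c\|X\|_{(4)},\qquad\|s^{1/4}X'\|^2\le\sqrt{3k}\,\|X'\|_{(4)}^2.\nonumber
\end{align}
\end{lemma}
\begin{proof}
By the Beurling--Lax theorem, the transform of $\mathcal K^\perp$ is $\Theta H^2$ for a square inner function $\Theta$. Thus $\check X'=\Theta\,\mathbf P_-(\Theta^*\check X)$, where $\mathbf P_-$ projects onto negative times. Since $\Theta(\xi)$ is unitary, (F4) gives the first inequality.

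Let $\Gamma$ have the kernel $X'(s+t)s^{-1/4}$. Its range lies in $\mathcal K$, and $\|\Gamma\|_F^2=2\|s^{1/4}X'\|^2$. Let $(\alpha_j)$ be an orthonormal basis of $(\ker\Gamma)^\perp$. It has at most $k$ elements, and each $s^{-1/4}\alpha_j$ is integrable. Let $\phi_j$ be the Fourier transform of $s^{-1/4}\alpha_j$, and put $\Sigma=\sum_j\phi_j\phi_j^*$. By Plancherel's theorem,
\begin{align}
\|\Gamma\|_F^2\le\sum_j\int|\check X'(\xi)\phi_j(-\xi)|^2d\nu\le\|X'\|_{(4)}^2\Big(\int\tr\Sigma^2\,d\nu\Big)^{1/2}.\nonumber
\end{align}
It remains to prove that $\int\tr\Sigma^2d\nu\le12k$.

For $u>0$, let $\phi_j^u$ be the transform of the restriction of $s^{-1/4}\alpha_j$ to $s>u^2$. Then $\int_0^\infty\!\int|\phi_j^u|^2d\nu\,du=1$. For each unit vector $v$, Bessel's inequality gives
\begin{align}
\sum_j|v^*(\phi_j-\phi_j^u)(\xi)|^2\le\int_0^{u^2}s^{-1/2}ds=2u.\nonumber
\end{align}
Apply this to an orthonormal eigenbasis of $\Sigma(\xi)$, with eigenvalues $\mu_i$. The triangle inequality yields
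\begin{align}
\sum_j|\phi_j^u(\xi)|^2\ge\sum_i\big(\sqrt{\mu_i}-\sqrt{2u}\big)_+^2.\nonumber
\end{align}
The integral of the right side over $u$ is $\sum_i\mu_i^2/12$. Integration over $\xi$ completes the proof.
\end{proof}

\begin{lemma}\label{le:beta}
For all $n,k\ge0$, $\ \beta_n(f)\le c\,\big(\varepsilon_k(f)+\sqrt k\,\sigma_{n+1}(\mathcal W_f)\big)$.
\end{lemma}
\begin{proof}
By (\ref{eq:holder}), it suffices to consider $X,Y\in C_c^\infty$ in the unit balls. Let $f_k=\hat Ce^{\hat At}\hat B$ be stable of order $k$, and let $e=f-f_k$. Project the columns of $X$ onto $\{\hat B^Te^{\hat A^Ts}v\}$ and those of $Y$ onto $\{\hat Ce^{\hat At}v\}$. The results $X'$ and $Y'$ satisfy $L_{f_k}(Y,X)=L_{f_k}(Y',X')$, so
\begin{align}
L_f(Y,X)=L_f(Y',X')+L_e(Y,X)-L_e(Y',X').\nonumber
\end{align}
The last two terms have trace norm at most $c\|e\|$, by (\ref{eq:holder}) and Lemma \ref{le:bern}. The first equals $\sqrt\pi\,(t^{1/4}Y')^*\,\mathcal W_f\,(s^{1/4}X')$. Replacing $\mathcal W_f$ by its best approximation of rank $n$ changes it in trace norm by at most
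\begin{align}
\sqrt\pi\,\sigma_{n+1}(\mathcal W_f)\,\|t^{1/4}Y'\|\,\|s^{1/4}X'\|\le c\sqrt k\,\sigma_{n+1}(\mathcal W_f).\nonumber
\end{align}
Since $\sum_{j>n}\sigma_j$ is the trace-norm distance to the matrices of rank at most $n$, the claim follows.
\end{proof}

For a Hilbert--Schmidt kernel $F(t,s)$ on $\R_+^2$, define
\begin{align}
(\mathcal AF)(r)=\frac{\sqrt\pi}{r}\int_0^r\big(s(r-s)\big)^{1/4}F(r-s,s)\,ds.\nonumber
\end{align}
Then $\mathcal A\mathcal W_f=f$. Since $\int_0^r\sqrt{s(r-s)}\,ds=\pi r^2/8$, the Cauchy--Schwarz inequality gives $\|\mathcal AF\|\le\frac\pi{\sqrt8}\|F\|_F$. The following lemma uses Maurey's sampling argument \cite{pisier}.

\begin{lemma}\label{le:maurey}
For every real trace-class $F$ and every $J\ge1$, $\ \varepsilon_{2J}(\mathcal AF)\le\pi\|F\|_*/\sqrt J$.
\end{lemma}
\begin{proof}
First let $F(t,s)=\beta(t)\alpha(s)^T$ with $\|\alpha\|=\|\beta\|=1$. Put $\alpha_\lambda(s)=s^{1/4}e^{-\lambda s}\alpha(s)$, and define $\beta_\lambda$ likewise. From $1/r=2\int_0^\infty e^{-2\lambda r}d\lambda$ we obtain
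\begin{align}
(\mathcal AF)(r)=2\sqrt\pi\int_0^\infty\!\!\int e^{(-\lambda+i\xi)r}\,\check\beta_\lambda(\xi)\,\check\alpha_\lambda(\xi)^T\,d\nu\,d\lambda.\nonumber
\end{align}
The exponential has norm $(2\lambda)^{-1/2}$, and $\int_0^\infty(2\lambda)^{-1/2}\|\alpha_\lambda\|^2d\lambda=\sqrt\pi/2$. By the Cauchy--Schwarz inequality, $\mathcal AF$ is therefore a superposition, of total mass at most $\pi$, of unit-norm decaying exponentials with rank-one coefficients.

By the singular value decomposition, the same holds for general $F$ with mass at most $\pi\|F\|_*$. Sample $J$ of these exponentials independently according to their mass, and multiply their average by the total mass. The mean squared error is at most $\pi^2\|F\|_*^2/J$. The real part of each outcome is a stable response of order $2J$ and has no larger error.
\end{proof}

\begin{lemma}\label{le:half}
For real $f\in L^2(\R_+)$, $n\le\ell$ and $\theta=\frac{\ell+1}{\ell+1-n}$, we have $\varepsilon_\ell(f)\le c\,\theta^{5/2}\rho_n(\mathcal W_f)$.
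\end{lemma}
\begin{proof}
The case $\ell=0$ is trivial. Both sides are continuous in $f$, so we may assume that $f$ is a stable response. Write $\rho=\rho_n(\mathcal W_f)$.

Let $f_\ell$ be stable of order $\ell$, and let $e=f-f_\ell$. Split $\mathcal W_e=F+Z$, where $F$ is the singular value truncation of rank $n+\ell$. Since $\mathcal W_{f_\ell}$ has rank at most $\ell$, we have $\|Z\|_F\le\rho$. Also $\|F\|_*\le\sqrt{2\ell}\,\|e\|$. As $f=f_\ell+\mathcal AF+\mathcal AZ$, Lemma \ref{le:maurey} gives
\begin{align}
\varepsilon_{\ell+2J}(f)\le\frac\pi{\sqrt8}\,\rho+\pi\sqrt{2\ell/J}\;\varepsilon_\ell(f).\label{eq:jackson}
\end{align}

Let $n'=\lfloor(n+\ell)/2\rfloor$. Both $\ell+1-n'$ and $n'+1-n$ are at least $(\ell+1-n)/2$. In particular, $\ell\,\sigma_{n'+1}(\mathcal W_f)^2\le2\theta\rho^2$. Apply Lemmas \ref{le:weights} and \ref{le:beta} with $n'$ in place of $n$ and with $k=\ell+2J$ in Lemma \ref{le:beta}. Together with (\ref{eq:jackson}), they give
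\begin{align}
\varepsilon_\ell(f)\le c\,\theta\Big(\rho+\sqrt{\ell/J}\;\varepsilon_\ell(f)+\sqrt{1+2J/\ell}\;\sqrt\theta\,\rho\Big).\nonumber
\end{align}
With this value of $c$, which we may take to be at least one, choose $J=\lceil4c^2\theta^2\ell\rceil$. The middle term is then at most $\varepsilon_\ell(f)/2$ and can be absorbed on the left.
\end{proof}

\section*{Appendix B}
This appendix proves Proposition \ref{pr:linear}. Lemma \ref{le:half} cannot be applied directly to $g$ extended by zero, because the jump at the end creates new singular values. We first subtract a response of low order that makes $g$ small in the middle of the horizon.

Let $\mathcal I=(-\frac52,\frac52)$, and let $\gamma$ be a smooth real $q\times m$ matrix function on $\R$. Let $\Gamma:L^2(\mathcal I;\R^m)\to L^2(\mathcal I;\R^q)$ have the kernel $\gamma(s+t)$. The next lemma rests on Pontryagin's invariant subspace theorem, with Krein's fixed-point proof \cite{krein}. Treil and Volberg \cite{treil} used this method for the AAK theorem on the half-line.

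\begin{lemma}\label{le:pont}
Let $\sigma>\sigma_{\ell+1}(\Gamma)$ be different from all singular values of $\Gamma$. There are real spaces $\mathcal K_1\subset L^2(\mathcal I;\R^m)$ and $\mathcal K_2\subset L^2(\mathcal I;\R^q)$, invariant under differentiation and of dimension at most $\ell$, whose orthogonal projectors satisfy
\begin{align}
\|(I-\Pi_2)\,\Gamma\,(I-\Pi_1)\|_{op}\le\sigma.\nonumber
\end{align}
\end{lemma}
\begin{proof}
Reflecting $t$, we may take the kernel to be $\gamma(s-t)$. On $\mathcal L=L^2(\mathcal I;\R^{m+q})$, define
\begin{align}
W=\begin{bmatrix}\sigma I&-\Gamma^*\\-\Gamma&\sigma I\end{bmatrix},\qquad[u,v]=\langle Wu,v\rangle.\nonumber
\end{align}
The operator $W$ is invertible and has $\kappa\le\ell$ negative eigenvalues. The form is translation invariant, so $[u',u]=0$ for $u\in H_0^1(\mathcal I)$.

For $\lambda>0$, it follows that the map $u'-\lambda u\mapsto u'+\lambda u$, $u\in H_0^1$, preserves the form. It also preserves the $L^2$ norm. Its domain and range are the orthogonal complements of $e^{-\lambda s}\R^{m+q}$ and $e^{\lambda s}\R^{m+q}$. Their $[\cdot,\cdot]$-orthogonal complements are $W^{-1}(e^{\mp\lambda s}\R^{m+q})$. The operator $W^{-1}-\sigma^{-1}I$ is compact, and the normalized exponentials tend weakly to zero as $\lambda\to\infty$. For large $\lambda$, the form is therefore positive definite on both of these $(m+q)$-dimensional spaces. Any isometry between them extends our map to a bounded invertible operator $U$ on $\mathcal L$ that preserves the form.

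Split $\mathcal L=\mathcal L_-\oplus\mathcal L_+$ according to the sign of $W$, and use the norm $\langle|W|u,u\rangle^{1/2}$. Nonpositive subspaces have dimension at most $\kappa$. Those of dimension $\kappa$ are the graphs of the contractions $T:\mathcal L_-\to\mathcal L_+$, which form a weakly compact convex set. The operator $U$ acts on them by
\begin{align}
T\mapsto(U_{+-}+U_{++}T)(U_{--}+U_{-+}T)^{-1}.\nonumber
\end{align}
This map is weakly continuous because $\mathcal L_-$ is finite-dimensional. By the Schauder--Tychonoff theorem, there is a nonpositive subspace $\mathcal N=U\mathcal N$ of dimension $\kappa$.

For $v\in\mathcal N$ and $u\in H_0^1$, the identity $[u'+\lambda u,Uv]=[u'-\lambda u,v]$ reads
\begin{align}
\langle u',W(U-I)v\rangle=-\langle u,\lambda W(U+I)v\rangle.\nonumber
\end{align}
If $Uv=v$, it forces $v=0$, so $U-I$ maps $\mathcal N$ onto itself. The identity then shows that every element of $\mathcal K=W\mathcal N$ has its weak derivative in $\mathcal K$.

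The form is nonnegative on $\mathcal K^\perp$. Indeed, a vector $u\perp\mathcal K$ with $[u,u]<0$ would lie outside $\mathcal N$, and together with $\mathcal N$ it would span a nonpositive subspace of dimension $\kappa+1$. Let $\mathcal K_1$ and $\mathcal K_2$ consist of the first and second components of the elements of $\mathcal K$. For $x\perp\mathcal K_1$ and $y\perp\mathcal K_2$, we obtain $2\langle\Gamma x,y\rangle\le\sigma(\|x\|^2+\|y\|^2)$.
\end{proof}

The projected operator is no longer a Hankel operator. The next lemma restores the Hankel structure on a smaller interval.

\begin{lemma}\label{le:middle}
For $n\le\ell$ and $\theta=\frac{\ell+1}{\ell+1-n}$, the distance in $L^2(-2,2)$ from $\gamma$ to the responses of order $2\ell$ is at most $4\sqrt\theta\,\rho_n(\Gamma)$.
\end{lemma}
\begin{proof}
Let $Z(t,s)$ be the kernel of $(I-\Pi_2)\Gamma(I-\Pi_1)$ from Lemma \ref{le:pont}. Its singular values are at most $\min\{\sigma,\sigma_j(\Gamma)\}$, so
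\begin{align}
\|Z\|_F^2\le(\ell+1)\sigma^2+\sum_{j>\ell+1}\sigma_j(\Gamma)^2.\nonumber
\end{align}
As $\sigma\downarrow\sigma_{\ell+1}(\Gamma)$, the limit of the right side is at most $\theta\rho_n(\Gamma)^2$. It thus suffices to find a response of order $2\ell$ within $4\|Z\|_F$ of $\gamma$.

Say that a smooth kernel has \emph{type 1} if, for each $t$, its rows belong to $\mathcal K_1$ as functions of $s$. Say that it has \emph{type 2} if, for each $s$, its columns belong to $\mathcal K_2$ as functions of $t$. The spaces $\mathcal K_i$ consist of exponential polynomials and are translation invariant. Both types are therefore preserved by translation, averaging and differentiation in either variable. Write $F\equiv G$ if $F-G$ is a sum of kernels of the two types. Then $Z(t,s)\equiv\gamma(s+t)$.

On $[-2,2]^2$, define
\begin{align}
\bar Z(t,s)&=\int_{-1/2}^{1/2}Z(t-u,s+u)\,du,\nonumber\\
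\Delta(t,s)&=(\partial_s-\partial_t)\bar Z(t,s)=Z(t-\tfrac12,s+\tfrac12)-Z(t+\tfrac12,s-\tfrac12).\nonumber
\end{align}
Then $\bar Z\equiv\gamma(s+t)$, $\Delta\equiv0$ and $\|\Delta\|_F\le2\|Z\|_F$. Let $\Delta_1$ be obtained by projecting the rows of $\Delta$ orthogonally onto $\mathcal K_1$ in $L^2(-2,2)$. It has type 1 and norm at most $2\|Z\|_F$. The remainder $\Delta_2=\Delta-\Delta_1$ has type 2. Set
\begin{align}
e(r)=\bar Z(r,0)+\int_0^r\Delta_1(r-u,u)\,du,\qquad|r|\le2.\nonumber
\end{align}
By the Cauchy--Schwarz inequality, $\|e\|\le\|Z\|_F+\sqrt2\,\|\Delta_1\|_F\le4\|Z\|_F$.

For $|s|,|t|\le1$, integration along an antidiagonal gives $\bar Z(t,s)=\bar Z(s+t,0)+\int_0^s\Delta(s+t-u,u)\,du$. Hence
\begin{align}
e(s+t)-\bar Z(t,s)=\int_0^t\Delta_1(u,s+t-u)\,du-\int_0^s\Delta_2(t+s-u,u)\,du.\nonumber
\end{align}
The first integral has type 1 and the second has type 2. Thus $\gamma_0=\gamma-e$ satisfies $\gamma_0(s+t)\equiv0$ on $[-1,1]^2$, and this kernel has rank at most $2\ell$.

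Take a factorization $\gamma_0(s+t)=F(t)G(s)$ of minimal inner dimension, with smooth real factors. The columns of $F$ are linearly independent functions, as are the rows of $G$. The identity $F'(t)G(s)=F(t)G'(s)$ then implies $G'=\hat AG$ and $F'=F\hat A$ for a constant matrix $\hat A$. Consequently, $\gamma_0(r)=F(0)e^{\hat Ar}G(0)$ on $[-2,2]$, which is a response of order $2\ell$.
\end{proof}

\begin{proof}[Proof of (\ref{eq:lin1})]
Replacing $g(t)$ by $\sqrt\lambda\,g(\lambda t)$ and $\tau$ by $\tau/\lambda$ changes neither side, so assume $\tau=12$. Write $\delta=\delta_n[g]$, and choose $a\in[5,7]$ with $\rho_n(\mathcal G_a[g])\le\delta$. Consider three operators:
\begin{enumerate}
\item $\Gamma$, with kernel $g(6+s+t)$ on $\mathcal I\times\mathcal I$;
\item $\Gamma_-$, with kernel $\pi^{-1/2}(st)^{-1/4}g(s+t)$ on $(0,4)^2$;
\item $\Gamma_+$, with kernel $\pi^{-1/2}(st)^{-1/4}g(12-s-t)$ on $(0,4)^2$.
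\end{enumerate}
They correspond to the center and to two opposite corners of the rectangle $(0,a)\times(0,12-a)$. For $b\in[5,7]$, each of the functions $1$, $s^{-1/2}$ and $(b-s)^{-1/2}$ is at most $c\,w_b(s)$. Each of the three operators is therefore obtained from $\mathcal G_a[g]$ by multiplying on both sides with operators of norm at most $c$. Hence
\begin{align}
\max\big\{\rho_n(\Gamma),\ \rho_n(\Gamma_-),\ \rho_n(\Gamma_+)\big\}\le c\,\delta.\nonumber
\end{align}

Fix $\eta>0$. By Lemma \ref{le:middle}, there is a response $g_0$ of order $2\ell$ with
\begin{align}
\mu:=\|g-g_0\|_{L^2(4,8)}\le c\sqrt\theta\,\delta+\eta.\nonumber
\end{align}
For $0<t<4$, put $f_-(t)=(g-g_0)(t)$ and $f_+(t)=(g-g_0)(12-t)$, and extend both by zero to $\R_+$.

The kernel of $\mathcal W_{f_-}$ is supported in $(0,4)^2$. On that square it equals the kernel of $\Gamma_-$ minus two terms. One comes from $g_0$ and has rank at most $2\ell$. The other comes from $(g-g_0)1_{(4,8)}$ and has Hilbert--Schmidt norm at most $\mu$. The same holds for $f_+$, so
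\begin{align}
\rho_{n+2\ell}(\mathcal W_{f_\pm})\le c\,\delta+\mu.\nonumber
\end{align}
Apply Lemma \ref{le:half} with $(n+2\ell,3\ell)$ in place of $(n,\ell)$. The corresponding ratio is $(3\ell+1)/(\ell+1-n)\le3\theta$. We obtain stable responses $g_\pm$ of order $3\ell$ with
\begin{align}
\|f_\pm-g_\pm\|_{L^2(\R_+)}\le c\,\theta^{5/2}(\delta+\mu)+\eta.\nonumber
\end{align}
The function $\hat g(t)=g_0(t)+g_-(t)+g_+(12-t)$ is a response of order $8\ell$. On $(0,12)$,
\begin{align}
g-\hat g=(g-g_0)1_{(4,8)}+(f_--g_-)+(f_+-g_+)(12-\cdot).\nonumber
\end{align}
Taking norms and letting $\eta\to0$ gives $d_{8\ell}(g)\le c\,\theta^3\delta$.
\end{proof}

\begin{proof}[Proof of (\ref{eq:lin2})]
Write $\delta=\delta_n[g]$. The case $n=0$ follows from (\ref{eq:id}), and the case $\delta=0$ from (\ref{eq:lin1}). Otherwise, (\ref{eq:lin1}) with $\ell=n+\lfloor n/8\rfloor$ provides a response $\hat g$ of order $9n$ such that $e=g-\hat g$ satisfies $\|e\|\le c\,\delta$.

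Split $\mathcal G_a[e]=F_a+Z_a$, where $F_a$ is a singular value truncation of rank $10n$, chosen measurably in $a$. Since $\mathcal G_a[\hat g]$ has rank at most $9n$, and by (\ref{eq:id}),
\begin{align}
\int_0^\tau\|Z_a\|_F^2\,da\le\delta^2,\qquad\int_0^\tau\|F_a\|_*\,da\le\sqrt{10n\tau}\,\|e\|.\nonumber
\end{align}
In the variables (\ref{eq:vars}), define for any family $K=(K_a)$ of kernels
\begin{align}
(\mathcal BK)(r)=\frac\pi{r(\tau-r)}\int_0^r\!\!\int_0^{\tau-r}(ss'tt')^{1/4}\,K_{s+s'}(r-s,s)\,ds'\,ds.\nonumber
\end{align}
Applied to $(\mathcal G_a[e])$, this returns $e$. Thus $e=\mathcal BF+\mathcal BZ$. The Cauchy--Schwarz inequality gives $\|\mathcal BZ\|\le\frac{\pi^2}8\,\delta$.

Split $\mathcal BF$ into two terms by means of $\frac1{r(\tau-r)}=\frac1\tau\big(\frac1r+\frac1{\tau-r}\big)$. With $F_a$ extended by zero, the first term is $\mathcal AF^-$, where
\begin{align}
F^-(t,s)=\frac{\sqrt\pi}\tau\int_0^\tau(a-s)_+^{1/4}\,(\tau-a-t)_+^{1/4}\,F_a(t,s)\,da.\nonumber
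\end{align}
The two weights act as multiplication operators of norm at most $\tau^{1/4}$, so $\|F^-\|_*\le\sqrt{10\pi n}\,\|e\|$. Exchanging $(s,t)$ with $(s',t')$ shows that the second term is $(\mathcal AF^+)(\tau-r)$, for a kernel $F^+$ with the same bound. Applying Lemma \ref{le:maurey} to both terms, we obtain
\begin{align}
d_{9n+4J}(g)\le\frac{\pi^2}8\,\delta+c\sqrt{n/J}\;\delta.\nonumber
\end{align}
Since $\pi^2/8<7/5$, it suffices to take for $J$ a large absolute multiple of $n$.
\end{proof}

\end{document}
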